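# The Latency of Credibility in Polymatroidal Service Markets: A Tight Round–Revenue Tradeoff for Clinching Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

The credibility trilemma says that a one-round truthful auction cannot be both credible and exactly optimal. We ask how much revenue $r$ rounds recover on private channels, without broadcast, cryptography or deposits. We consider deterministic protocols for $n$ single-parameter agents with independent, finitely supported values on a polymatroid. Credibility is in expectation, against undetectable deviations that meet the same deadline.

For $1\le r\le\ln n$, credible clinching auctions guarantee a
$$\Theta\!\left(\frac{r}{\ln n}\,\ln\frac{e\ln n}{r}\right)$$
fraction of the optimal revenue, and no more. They reach $1-\varepsilon$ in $O(\varepsilon^{-3}\log(n/\varepsilon))$ rounds, whatever the capacities and the range of values. No obviously strategy-proof protocol guarantees more than $O(r\log\log n/\log n)$, even in position auctions with i.i.d. regular priors. On matroids, by contrast, one round is known to give $1-1/e$. Finally, on a chain network with $r+2$ agents, every truthful and credible $r$-round protocol loses an $\Omega(1/r)$ fraction of the optimum.

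## 1 Introduction

The operator of a service market sells shared capacity to agents who see only their own messages and bills. It can therefore misreport the competition. Akbarpour and Li [1] call an auction *credible* if no undetectable deviation of this kind pays. Lovén et al. [18] show that, on a non-modular polymatroid with competitive priors, no sealed-bid mechanism is revenue-optimal, truthful and credible at every realisation. Their remedies require outside institutions: an authenticated broadcast channel, deposits, or an operator with no stake in the payments.

An ascending auction needs none of these, but it needs time. Its exact form raises one agent's price at a time, whereas the markets of [18] must clear within a fraction of a second. The trilemma does not say whether a few rounds lose almost nothing or almost everything. Our central result answers this for clinching auctions and independent, finitely supported values:

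> *To guarantee any fixed fraction in $(0,1)$ of the optimal revenue on every polymatroid with $n$ agents, a credible clinching auction needs $\Theta(\log n)$ rounds, and that many suffice.*

The obstruction comes from agents being served at many different quantities. An agent may compete for a small quantity at a low price and for a large quantity at a high price. Before it reveals that its value is high, it must be promised what the lower price would have bought. These promises must be jointly feasible, which limits the progress of one round.

Our contributions are as follows. They concern deterministic protocols, and credibility in expectation against deviations that meet the deadline.

1. *(The latency barrier.)* In position auctions with i.i.d. regular priors, we bound the revenue of all $r$-round clinching protocols, and of all $r$-round obviously strategy-proof protocols (Theorem 1). For fixed $r$, both fractions vanish as $n$ grows.
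2. *(A trilemma for every deadline.)* On a chain with $r+2$ agents, every truthful $r$-round protocol either loses an $\Omega(1/r)$ fraction of the optimal revenue or lets the operator gain that much undetected (Theorem 2). No auction format is assumed.
3. *(Matching protocols.)* On every polymatroid we match the clinching bound up to a constant, and we reach $1-\varepsilon$ in $O(\varepsilon^{-3}\log(n/\varepsilon))$ rounds (Theorem 3). The main tool is a rule that lets many agents clinch at once and charges any resulting conflict to those who stay in the auction.

Section 2 fixes notation. Section 3 gives the model, results and proofs. Section 4 discusses related work and limitations, and Section 5 concludes.

## 2 Background

### 2.1 Polymatroidal Markets

A *market* has agents $1,\dots,n$ and a monotone submodular rank function $f$ with $f(\emptyset)=0$. Its feasible region is
$$\mathcal X=\{x\ge0:\ x(S)\le f(S)\text{ for all }S\}.$$
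Agent $i$ has utility $v_ix_i-p_i$. The values $v_i\ge0$ are independent, with known priors on finite supports $V_i$. None of our bounds depends on these supports.

Write $f(T\mid S)=f(T\cup S)-f(S\setminus T)$, and write $i$ for $\{i\}$. For $z\ge0$, let $\hat f(z)=\max_{x\in\mathcal X}z\cdot x$. This function is monotone, positively homogeneous and subadditive. The maximum is attained by the *greedy* allocation, which sorts the agents by decreasing $z_i$ and gives each its marginal rank over its predecessors [6]. Throughout, $H=1+\frac12+\dots+\frac1n$.

### 2.2 Optimal Revenue

Let $w_i=w_i(v_i)$ be the positive part of agent $i$'s ironed virtual value. It is nondecreasing in $v_i$. We use two standard facts ([19]; see [7] for finite supports).

- **(M1)** A dominant-strategy incentive-compatible (DSIC), individually rational mechanism has expected revenue at most $\mathbb E\sum_iw_ix_i$. The optimal revenue is $\mathrm{OPT}=\mathbb E\hat f(w)$.
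- **(M2)** If $\theta>0$ and $\pi$ is the least value in $V_i$ with $w_i(\pi)\ge\theta$, then $\pi\Pr[v_i\ge\pi]=\mathbb E[w_i\mathbf 1\{v_i\ge\pi\}]$.

Put $m_i=\mathbb Ew_i$. Jensen's inequality gives $\hat f(m)\le\mathrm{OPT}$. Our constructions ignore agents with $m_i=0$.

## 3 Credible Mechanisms under a Deadline

### 3.1 Operator Model

**Definition 1 (Protocol).** An *$r$-round protocol* consists of a deterministic operator strategy and deterministic reply rules. In each round the operator sends every agent a private message, which may depend on all earlier replies. Each agent then replies, as a function of its value and the messages it has received. After round $r$, agent $i$ is told its outcome $(x_i,p_i)$, where $x\in\mathcal X$ and $0\le p_i\le v_ix_i$. An agent's *view* consists of its own messages, replies and outcome.

**Definition 2 (Credibility).** A *deviation* is another $r$-round operator strategy with feasible allocations. It is *undetectable* if, for every profile $v$ and agent $i$, the view of $i$ is one that the protocol produces at some profile $(v_i,u_{-i})$. The protocol is *credible* if no undetectable deviation has higher expected revenue.

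This is the notion of [1], except that the deadline also binds a deviating operator.

**Definition 3 (Truthfulness).** A protocol is *DSIC* if the map $v\mapsto(x,p)$ is DSIC. It is *obviously strategy-proof* (OSP) [17] if the following holds. Suppose that the runs at $(a,u)$ and $(b,u')$ look the same to agent $i$ up to some message, to which its types $a$ and $b$ reply differently. Then
$$a\,x_i(a,u)-p_i(a,u)\ \ge\ a\,x_i(b,u')-p_i(b,u').$$

OSP implies DSIC. It expresses that truthful play remains optimal even if the operator deviates in ways the agent cannot detect [17]. Adding the inequalities for $a$ and $b$ gives the familiar two-cycle condition [10]: for two such runs,
$$a>b\quad\Longrightarrow\quad x_i(a,u)\ge x_i(b,u').\tag{1}$$

**Definition 4 (Clinching protocol).** Every agent starts active, with holding $0$ and accepted price $0$. A message to an active agent $i$ has two parts.

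- It irrevocably adds a nonnegative quantity to the holding, charged at the last accepted unit price.
- It may offer a new price in $V_i\cup\{\infty\}$, no lower than the last.

The agent accepts if its value is at least the new price. Otherwise it exits with its holding. After round $r$, active agents may receive a final increment at their last accepted prices. Let $\mathrm{CL}_r$ be the largest expected revenue of an $r$-round clinching protocol.

These are the auctions of [2, 3, 13], with adaptive personalised prices and simultaneous offers. Restricting prices to $V_i\cup\{\infty\}$ loses nothing, because rounding a price up to this set changes no reply. The next lemma uses the argument by which [1] shows the ascending auction to be credible.

**Lemma 1 (The best clinching protocol is credible).** *Every clinching protocol is OSP. The value $\mathrm{CL}_r$ is attained, and every clinching protocol attaining it is credible. An undetectable deviation that ignores the deadline, and interleaves the conversations arbitrarily, earns at most $\mathrm{OPT}$.*

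*Proof.* Types $b<a$ reply differently only to a price $\pi$ with $b<\pi\le a$. Exiting fixes the holding. Staying adds units at prices of at least $\pi$, which cannot help $b$. Staying truthfully adds units at prices of at most $a$, which cannot hurt $a$. This proves OSP.

There are finitely many rules for choosing prices from reply histories. For each rule, the increments at reachable histories range over a compact polytope, and revenue is linear in them. So the maximum is attained.

An undetectable deviation shows each agent a view that obeys Definition 4. If it meets the deadline, it is itself an $r$-round clinching protocol and earns at most $\mathrm{CL}_r$. In any case the first paragraph shows that it induces a DSIC, individually rational mechanism, so (M1) applies. ∎

To bound $\mathrm{CL}_r$ from below, we may let the operator toss coins and then fix their best realisation.

### 3.2 The Latency Barrier

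A *position market* has $f(S)=\lambda_1+\dots+\lambda_{|S|}$, where $\lambda_1\ge\dots\ge\lambda_n\ge0$.

**Theorem 1 (Latency barrier).** *Let $n\ge2$ and $r\ge1$. Each of the following holds on some position market with $n$ agents and i.i.d. regular priors.*

*(i) If $r\le H$, then $\displaystyle \mathrm{CL}_r\le4e\,\frac rH\ln\frac{eH}{r}\cdot\mathrm{OPT}$.*

*(ii) Every $r$-round OSP protocol obtains at most an $\displaystyle 8e\,\frac rH\ln(eH)$ fraction of the optimal expected revenue, and at most that fraction of the optimal expected welfare.*

*Proof.* **Step 1 (The market).** Fix $\gamma\in(0,1)$ and put $\alpha=1-\gamma$. Let $\lambda_k=k^{-\gamma}$ and $v_i=(n/N_i)^\alpha$, with $N_i$ uniform on $\{1,\dots,n\}$.

The revenue curve at quantile $q=k/n$ is $q^\gamma$. It is concave and increasing, so the prior is regular. For $N_i=k$,
$$w_i=n^\alpha\bigl(k^\gamma-(k-1)^\gamma\bigr)\ge\gamma v_i.$$
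Among sets $C$ of types with probability $q$, the highest types have the largest mean virtual value. Therefore
$$\mathbb E[w_i\mid v_i\in C]\le q^\gamma/q=q^{-\alpha}.\tag{2}$$

Represent $N_i$ as $n$ times a uniform variable on $[0,1]$, rounded up. The $k$th smallest $N_i$ then has mean at most $k+1\le2k$. By convexity, the $k$th highest value has mean at least $\frac12(n/k)^\alpha$. Hence
$$\mathbb E\hat f(v)\ge\tfrac12n^\alpha H,\qquad \mathrm{OPT}\ge\tfrac\gamma2n^\alpha H.\tag{3}$$

Finally, $\sum_k\lambda_k^{1/\gamma}=H$. The greedy formula, Hölder's inequality and Jensen's inequality give, for every random vector $z\ge0$,
$$\mathbb E\hat f(z)\le H^\gamma\Bigl(\sum_i\mathbb Ez_i^{1/\alpha}\Bigr)^{\alpha}.\tag{4}$$

**Step 2 (Clinching protocols).** Let $z_i$ be the last price that $i$ accepts. Since $p_i\le z_ix_i$, revenue is at most $\mathbb E\hat f(z)$.

Fix $v_{-i}$. While it remains active, agent $i$ sees a fixed sequence of at most $r$ prices. Each finite price $\pi$ satisfies $\pi^{1/\alpha}\Pr[v_i\ge\pi]=1$, so $\mathbb Ez_i^{1/\alpha}\le r$. By (3) and (4),
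$$\frac{\mathrm{CL}_r}{\mathrm{OPT}}\le\frac2\gamma\cdot\frac rH\Bigl(\frac Hr\Bigr)^{\gamma}.$$
Taking $1/\gamma=2+\ln(H/r)$ proves (i).

**Step 3 (Each round supplies one feasible cap).** Consider any OSP protocol. For $t=1,\dots,r+1$, the profiles consistent with the history before round $t$ form a product $\prod_iC_i^t$. Let $g^t\in\mathcal X$ be the protocol's final allocation at the profile $(\max C_i^t)_i$. Let $S_t$ be the set of agents for which $C_i^t$ contains the top type $n^\alpha$. Both $g^t$ and $S_t$ are determined by that history. We claim that
$$x_i\le\sum_{t=1}^{r+1}g_i^t\,\mathbf 1\{i\in S_t\}.\tag{5}$$

All agents belong to $S_1$. Take the last $t$ with $i\in S_t$. If $t=r+1$, then $x_i=g_i^t$. Otherwise $v_i$ and the top type reply differently in round $t$ after identical histories, and (1) gives $x_i\le g_i^t$.

**Step 4 (The value of one cap).** Fix $t$. Let $q_i$ be the prior probability of $C_i^t$, and put $z_i=q_i^{-\alpha}\mathbf 1\{i\in S_t\}$. Conditioning on the history and using (2),
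$$\mathbb E\sum_{i\in S_t}w_ig_i^t\le\mathbb E[z\cdot g^t]\le\mathbb E\hat f(z).$$

Fix $v_{-i}$, and let $C$ be the set $C_i^t$ that arises when $i$ has the top type. Then $i\in S_t$ exactly when $v_i\in C$, and in that case $q_i=\Pr[C]$. Thus $\mathbb Ez_i^{1/\alpha}=1$. By (4) and (5),
$$\mathbb E\sum_iw_ix_i\le(r+1)H^\gamma n^\alpha.$$

This bounds revenue by (M1). It also bounds $\gamma$ times welfare, because $w_i\ge\gamma v_i$. By (3), both fractions are at most $2(r+1)H^{\gamma-1}/\gamma$. Taking $1/\gamma=2+\ln H$ proves (ii). ∎

**Remark 1 (Matroids have no such barrier).** On a matroid, Yan [22] obtains $(1-1/e)\mathrm{OPT}$ by posting prices chosen in advance and serving acceptors greedily in price order. These prices can be posted simultaneously, so $\mathrm{CL}_1\ge(1-1/e)\mathrm{OPT}$ there.

### 3.3 The Trilemma for Every Deadline

We next drop obviousness and allow every DSIC protocol. Write $\mathrm{Rev}$ for its expected revenue. Write $\mathrm{Gain}\ge0$ for the largest expected increase that an undetectable deviation achieves. Up to normalisation, $\mathrm{Gain}$ is the operator-side Cost of Non-Credibility of [18].

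**Theorem 2 (Quantitative trilemma).** *For every $r\ge1$ there is a chain network with $r+2$ agents and two-point regular priors on which every $r$-round DSIC protocol satisfies*
$$(\mathrm{OPT}-\mathrm{Rev})+\mathrm{Gain}\ \ge\ \frac{\mathrm{OPT}}{1200\,(r+2)}.$$

The chain is built so that each agent's optimal price depends on its predecessor's value. With too few rounds, some agent must be questioned no later than its predecessor.

*Proof.* **Step 1 (The chain).** Let $n=r+2$ and $f(S)=\sum_{j=\min S}^n4^{-j}$ for $S\ne\emptyset$. This is the rank function of a chain in which agent $k$ routes through nodes $k,k-1,\dots,1$, and node $k$ has capacity $f(k)$. Equivalently, $\mathcal X$ is a sum of $n$ *layers*. Layer $j$ has size $4^{-j}$ and can be divided among agents $1,\dots,j$.

Agent $j$ has the low value $\underline v_j=2\cdot4^j$ with probability $6/7$, and the high value $\bar v_j=8\cdot4^j$ otherwise. The corresponding virtual values are $4^j$ and $8\cdot4^j$.

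The optimal allocation $x^*$ gives layer $j$ to agent $j$, unless $j$ is low and $j-1$ is high, in which case it goes to $j-1$. Treat a fictitious agent $0$ as low. The optimal payments are
$$p_j^*=2\cdot\mathbf 1\{j-1\text{ low}\}+8\cdot\mathbf 1\{j-1\text{ and }j\text{ high}\}+2\cdot\mathbf 1\{j<n,\ j\text{ high},\ j+1\text{ low}\}.\tag{6}$$
Each layer contributes at most $\frac87+\frac67\cdot2<3$ to the expected virtual surplus, so $\mathrm{OPT}<3n$.

**Step 2 (Stability of payments).** Put $\mathrm{err}(v)=\sum_j|p_j(v)-p_j^*(v)|$. We show that
$$\mathbb E\,\mathrm{err}\le32(\mathrm{OPT}-\mathrm{Rev}).\tag{7}$$

Decompose $x(v)$ into layers. Let $d_j$ be the amount of layer $j$ that does not go to its optimal owner. That owner's virtual value exceeds both zero and that of every other eligible agent by at least $4^j/2$. Hence
$$\sum_j\bar v_j|x_j-x_j^*|\le16\sum_j4^jd_j\le32\,w\cdot(x^*-x).$$

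Define the threshold payments of $x$ by
$$\tilde p_j(\underline v_j,u)=\underline v_jx_j(\underline v_j,u),\qquad 
\tilde p_j(\bar v_j,u)=\bar v_jx_j(\bar v_j,u)-(\bar v_j-\underline v_j)x_j(\underline v_j,u).$$
Individual rationality and DSIC give $p\le\tilde p$, and direct calculation gives $\mathbb E\tilde p_j=\mathbb E[w_jx_j]$. Therefore
$$\mathrm{OPT}-\mathrm{Rev}=\mathbb E\sum_j|\tilde p_j-p_j|+\mathbb E[w\cdot(x^*-x)].$$

The same formulas turn $x^*$ into $p^*$. Since $\frac67\underline v_j+\frac17(\bar v_j-\underline v_j)\le\frac67\bar v_j$, they give $\mathbb E|\tilde p_j-p_j^*|\le\bar v_j\,\mathbb E|x_j-x_j^*|$. The triangle inequality now yields (7).

**Step 3 (An agent who is questioned too early).** Along a run, let $t_j$ be the first round in which the two types of $j$ would reply differently. Put $t_j=r+1$ if there is none. Since $n=r+2$, some $k\ge2$ has $t_k\le t_{k-1}$. Among such indices, let $\kappa$ minimise $(t_k,k)$ lexicographically.

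Changing $v_{\kappa-1}$ and $v_\kappa$ changes no reply before round $t_\kappa$. It therefore preserves the sets $\{j:t_j=t\}$ for all $t\le t_\kappa$, and so it preserves $\kappa$. Consequently the event
$$\mathcal E=\{\kappa-1\text{ is low and }\kappa\text{ is high}\}$$
has probability $6/49$.

For $v\in\mathcal E$, let $v^\uparrow$ be $v$ with agent $\kappa-1$ made high. This map is injective, its image is disjoint from $\mathcal E$, and $\Pr[v]=6\Pr[v^\uparrow]$.

**Step 4 (The deviation).** Suppose that $t=t_{\kappa-1}\le r$. After round $t$, the operator knows $\kappa$ and the values of both $\kappa-1$ and $\kappa$. On $\mathcal E$ it continues as follows.

- Towards all agents other than $\kappa-1$, it runs the protocol at $v^\uparrow$, computing the replies of the high type itself.
- For agent $\kappa-1$, it considers all profiles of the others that explain this agent's view through round $t$. It picks one that minimises the agent's final allocation, and plays out the corresponding view.

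In all other cases it follows the protocol.

The runs at $v$ and $v^\uparrow$ have the same messages through round $t$, so every view has an explanation. The true profile is among those considered for agent $\kappa-1$. That agent thus receives at most $x_{\kappa-1}(v)$, which is at most $x_{\kappa-1}(v^\uparrow)$ by DSIC. The allocation is dominated by $x(v^\uparrow)$ and is feasible.

Payments are nonnegative, so revenue on $\mathcal E$ is at least $\sum_{j\ne\kappa-1}p_j(v^\uparrow)$. This also holds if $t=r+1$, because the outcomes at $v$ and $v^\uparrow$ then coincide.

By (6), $\sum_{j\ne\kappa-1}p_j^*(v^\uparrow)-\sum_jp_j^*(v)=4$. Indeed, agent $\kappa$ pays $6$ more, and the payment of $2$ for layer $\kappa-1$ is lost. Hence
$$\mathrm{Gain}\ge\sum_{v\in\mathcal E}\Pr[v]\bigl(4-\mathrm{err}(v)-\mathrm{err}(v^\uparrow)\bigr)\ge\frac{24}{49}-6\,\mathbb E\,\mathrm{err}.$$
With (7), this gives $(\mathrm{OPT}-\mathrm{Rev})+\mathrm{Gain}\ge1/392$. The theorem follows from $\mathrm{OPT}<3n$. ∎

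### 3.4 Restoring Revenue via Parallel Clinching

**Theorem 3 (Credible protocols with few rounds).** *On every market of Section 2.1 with $n\ge2$ agents, the following hold.*

*(i) For $1\le r\le H$, some credible $r$-round clinching protocol earns at least $\displaystyle\frac1{250}\cdot\frac rH\ln\frac{eH}r\cdot\mathrm{OPT}$.*

*(ii) For $\varepsilon\in(0,1)$, some credible clinching protocol with $O(\varepsilon^{-3}\log(n/\varepsilon))$ rounds earns at least $(1-\varepsilon)\mathrm{OPT}$. Even an undetectable deviation that ignores the deadline gains at most $\varepsilon\,\mathrm{OPT}$.*

The difficulty is simultaneous exit. Ordinary clinching gives an agent only the capacity that no other active agent can use. If several agents leave together, their shared capacity is wasted. We therefore introduce a second kind of step.

Consider active sets $A_0\supseteq A_1\supseteq\cdots$. In step $t$, a set $Q_t\subseteq A_{t-1}$ is offered new prices, and only its members may exit. Each $i\in Q_t$ is assigned a *share* $y_i^t$ and a *debt* $d_i^t$.

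- In a *cautious* step, $y_i^t=f(i\mid A_{t-1})$ and $d_i^t=0$.
- In a *bold* step, $Q_t$ is ordered. With $P_t=A_{t-1}\setminus Q_t$,
$$y_i^t=f\bigl(i\mid P_t\cup\{j\in Q_t\text{ preceding }i\}\bigr),\qquad d_i^t=f(i\mid P_t)-y_i^t.$$

Agents outside $Q_t$ incur no debt. Before $i\in Q_t$ replies, its holding is raised to $y_i^t-\sum_{s<t}d_i^s$ if this is larger. Debts are quantities withheld from later increments; no holding ever decreases.

**Lemma 2 (Debts preserve feasibility).** *For any sequence of steps and any replies, the holdings lie in $\mathcal X$.*

*Proof.* It suffices to consider a set $S$ of agents with positive holdings. Let $t_i$ be the step that sets the final holding of $i\in S$, and put $S_t=\{i\in S:t_i>t\}\subseteq A_t$. Fix $t$, and let $L=S_{t-1}\setminus S_t$ and $Z=S_t\cap Q_t$. We claim that
$$y^t(L)-d^t(Z)\le f(L\mid S_t)=f(S_{t-1})-f(S_t).$$

In a cautious step, submodularity gives $y^t(L)\le f(L\mid A_{t-1})\le f(L\mid S_t)$.

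In a bold step, $y^t$ is a greedy vector of the polymatroid $f(\,\cdot\mid P_t)$ on $Q_t$, and $S_t\subseteq P_t\cup Z$. Thus
$$y^t(L)+y^t(Z)\le f(Z\mid P_t)+f(L\mid P_t\cup Z)\le\sum_{i\in Z}f(i\mid P_t)+f(L\mid S_t),$$
which is the claim. Summing over $t$ gives $x(S)\le f(S)$. ∎

**Worked example.** Suppose that several agents compete for one unit and all are questioned together. A cautious step gives them nothing, so the unit is wasted if all exit. A bold step gives the unit to the first agent and a debt of $1$ to each of the others. If one of those others stays, its debt prevents the unit from being sold twice.

To schedule the steps we use a *layout*. It consists of:

- a ratio $\beta>1$, and a partition of the integers into *blocks* of $B$ consecutive *levels*;
- a set of participating agents, each with an interval $[a_i,b_i]$ of levels inside one block;
- a tie-breaking order on the agents for each level;
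- a number $J$ of *slots*.

A participant with $w_i\ge\beta^{a_i}$ has level $k_i=\min\{b_i,\lfloor\log_\beta w_i\rfloor\}$. All other agents have level $-\infty$. Each agent draws an independent uniform slot $\sigma_i\in\{1,\dots,J\}$.

Let $x^\circ$ be the greedy allocation in decreasing lexicographic order of $(k_i,\sigma_i)$, with ties broken by the order for that level. Agents of level $-\infty$ receive nothing. Put $G=\mathbb E\sum_iw_ix_i^\circ$.

**Lemma 3 (Parallel sweep).** *For every layout, $\mathrm{CL}_{1+2JB}\ge\frac J{J+2}\,G$. If $B=J=1$, then $\mathrm{CL}_1\ge G$.*

*Proof.* *The protocol.* Let $\pi_{ik}$ be the least value at which $k_i\ge k$, or $\infty$ if there is none. The opening round offers each participant $\pi_{i,a_i}$ and each other agent $\infty$.

We then process the *stages* $(k,s)$ in increasing lexicographic order. The *candidates* of stage $(k,s)$ are the active agents with $\sigma_i=s$ and $k\in[a_i,b_i]$. For each candidate, toss an independent coin with heads probability
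$$h_{ik}=\Pr[k_i=k\mid k_i\ge k].$$
The coin is a random prediction that the candidate will exit. Candidates with heads are questioned first, in a bold step that uses the order for level $k$. Those with tails follow in a cautious step. Each is offered $\pi_{i,k+1}$.

Whatever the coins show, the active set at the start of stage $g$ is
$$A(g)=\{j:(k_j,\sigma_j)\ge g\}.$$
During the stages of one block, the active agents outside it are exactly the opening acceptors of higher blocks. The messages of a block thus depend only on the opening round and the replies within that block. All blocks can run in parallel, in $1+2JB$ rounds in total. The outcome is that of the sequential sweep, which is feasible by Lemma 2.

*Revenue.* Fix the slots, coins and $v_{-i}$. There are quantities $\xi_k\ge0$ such that $i$ buys $\xi_k$ at unit price $\pi_{ik}$ exactly when $v_i\ge\pi_{ik}$. By (M2), expected revenue equals $\mathbb E\sum_iw_ix_i$.

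If $B=J=1$, the opening round reveals all levels. We can then sell $x^\circ$ as the final increment, which proves the second claim.

*The loss in one stage.* Fix $i$, and let $g^+$ be the stage after $g$. Put
$$\mu(g)=\mathbb Ef(i\mid A(g)),\qquad\Delta(g)=\mu(g^+)-\mu(g)\ge0.$$
These expectations involve only the other agents. Condition on the value, slot and coins of $i$. Given the slots and $A(g)$, the set of other candidates with heads has the same law as the set of other agents that exit in stage $g$. Also, $y_i\ge f(i\mid A(g))$ in either step of that stage. If $i$ is a candidate in stage $g$, three facts follow.

- If $i$ has heads, then $\mathbb Ef(i\mid P_t)=\mu(g^+)$. Its expected debt in this stage is therefore at most $\Delta(g)$. With tails its debt is zero.
- If $i$ exits in this stage and has heads, then $\mathbb Ey_i=\mathbb Ex_i^\circ$.
- If $i$ exits in this stage and has tails, then $\mathbb E[x_i^\circ-y_i]\le\Delta(g)$, because $x_i^\circ\le f(i\mid A(g^+))$.

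*The total loss.* Write $\nu_i(k)=\mu((k,1))$ and $\nu_i(-\infty)=0$, so that $\sum_s\Delta((k,s))=\nu_i(k+1)-\nu_i(k)$. The final holding is at least the last share minus the earlier debts. Averaging over $\sigma_i$ gives, for a value of finite level $k$,
$$\mathbb E[x_i^\circ-x_i\mid v_i]\le\frac1J\Bigl[\nu_i(k)+(1-h_{ik})\bigl(\nu_i(k+1)-\nu_i(k)\bigr)\Bigr].\tag{8}$$

We have $(1-h_{ik})\Pr[k_i=k]=h_{ik}\Pr[k_i>k]$, and higher levels have higher $w_i$. Hence
$$(1-h_{ik})\,\mathbb E[w_i\mathbf 1\{k_i=k\}]\le\mathbb E[w_i\mathbf 1\{k_i>k\}].$$
Multiply (8) by $w_i$ and take expectations. By the last inequality, the second term in the brackets telescopes to at most $\mathbb E[w_i\nu_i(k_i)]$. With $U=\sum_i\mathbb E[w_i\nu_i(k_i)]$, revenue is therefore at least $G-2U/J$.

If instead we set every coin to tails, each agent of finite level receives at least $f(i\mid A((k_i,1)))$. Revenue is then at least $U$. The better of the two protocols earns at least $JG/(J+2)$. ∎

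*Proof of Theorem 3.* By Lemma 1, it suffices to bound $\mathrm{CL}_r$ from below.

**Part (i): coarse levels.** Let $x^*$ be the greedy allocation for $w$, with fixed tie-breaking. Split $\mathrm{OPT}=\sum_i\mathbb E[w_ix_i^*]$ into three parts.

The part with $w_i<m_i/2$ is at most $\hat f(m)/2\le\mathrm{OPT}/2$.

The part with $w_i\ge2nm_i$ is at most $2\,\mathrm{CL}_1$. To see this, offer each agent the least value in that range and sell $f(i)$ to a sole acceptor $i$. By Markov's inequality, with probability at least $1/2$ no other agent accepts. Now apply (M2).

Call the remaining part $\mathrm{MID}$. Set
$$\rho=H/r,\qquad\beta=2\sqrt\rho,\qquad J=1,\qquad B=\max\{1,\lfloor(r-1)/2\rfloor\}\ge r/4.$$
Call $[\beta^k,\beta^{k+1})$ *band $k$*. Let $\mathcal K_i$ index the bands that meet $[m_i/2,2nm_i]$. These levels are covered by
$$M=\bigl\lceil(\log_\beta(4n)+2)/B\bigr\rceil+1$$
distinct blocks. Independently for each agent, choose one of its $M$ blocks uniformly as $[a_i,b_i]$.

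Let $\bar w_{ik}$ be the conditional mean of $w_i$ in band $k$, or $\beta^k$ if that band has probability zero. Break ties at level $k$ by decreasing $\bar w_{ik}$. Put $\omega_i=\bar w_{i,k_i}$, with $\omega_i=0$ at level $-\infty$. Then $x^\circ$ is greedy for $\omega$, it depends only on the levels, and $\mathbb E[w_i\mid k_i]\ge\omega_i$. So $G\ge\mathbb E\hat f(\omega)$ for each choice of blocks. Lemma 3 gives $3\,\mathrm{CL}_r\ge\mathbb E\hat f(\omega)$, where we now also average over that choice.

We bound this expectation by a coupling. Represent $v_i$ as a nondecreasing function of a uniform $u_i\in[0,1]$. The interim allocation $X_i(u_i)=\mathbb E[x_i^*\mid u_i]$ is nondecreasing. Band $k\in\mathcal K_i$ corresponds to an interval $I_{ik}$ of length $q_{ik}$; ignore bands with $q_{ik}=0$. Let $T_{ik}$ be the top $1/M$ fraction of $I_{ik}$, and let $\bar X_{ik}$ be the mean of $X_i$ on $T_{ik}$.

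The event that $w_i$ lies in band $k$ and the chosen block contains $k$ has probability $q_{ik}/M=|T_{ik}|$. On this event, draw $u_i'$ uniformly from $T_{ik}$. If no such event occurs, draw it uniformly from the rest of $[0,1]$. The $u_i'$ are uniform, and the construction is independent across agents. Hence
$$\mathbb E\hat f(\omega)\ge\mathbb E[\omega\cdot x^*(u')]\ge\frac1M\sum_i\sum_{k\in\mathcal K_i}q_{ik}\bar w_{ik}\bar X_{ik}.$$

On $T_{ik}$ we have $w_i\le\beta\bar w_{ik}$. On $I_{ik}\setminus T_{ik}$ we have $X_i\le\bar X_{ik}$. Therefore
$$\int_{I_{ik}}w_iX_i\le\Bigl(\frac\beta M+1\Bigr)q_{ik}\bar w_{ik}\bar X_{ik}.$$
Summing gives $\mathrm{MID}\le3(\beta+M)\,\mathrm{CL}_r$.

Put $R=\rho/\ln(e\rho)\ge1$. Since $\ln(e\rho)\le2\sqrt\rho$, we have $\beta\le4R$. Since $\ln(4n)\le3H$ and $\ln\beta\ge\frac12\ln(e\rho)$, we have $M\le24R+10$. The three parts together give
$$\mathrm{OPT}/2\le\bigl(2+3(\beta+M)\bigr)\mathrm{CL}_r\le116R\cdot\mathrm{CL}_r,$$
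which proves (i).

**Part (ii): fine levels.** Put $\eta=\varepsilon/6$, $\beta=1+\eta$ and $J=\lceil1/\eta\rceil$. Let
$$a_i=\lfloor\log_\beta(\eta m_i)\rfloor,\qquad b_i=\lceil\log_\beta(nm_i/\eta)\rceil,\qquad B=\bigl\lceil(\log_\beta(n/\eta^2)+2)/\eta\bigr\rceil.$$
Then $1+2JB=O(\varepsilon^{-3}\log(n/\varepsilon))$. The tie-breaking orders are arbitrary.

Shift the block boundaries uniformly at random, and exclude every agent whose interval is cut. Each agent is excluded with probability at most $(b_i-a_i)/B\le\eta$. Let $w'$ be $w$ with the excluded coordinates set to zero. Averaging the optimal allocation over shifts, we can fix a shift with $\mathbb E\hat f(w')\ge(1-\eta)\mathrm{OPT}$.

Put $W_i=\beta^{k_i}$, with $\beta^{-\infty}=0$, and $e_i=(w_i'-\beta^{b_i})^+$. Then
$$W_i+e_i\le w_i'\le\beta W_i+\eta m_i+e_i,\qquad W\cdot x^\circ=\hat f(W).\tag{9}$$

If $e_i>0$, every agent ahead of $i$ belongs to $S_i=\{j\ne i:w_j\ge\beta^{b_i}\}$. In that case $x_i^\circ\ge f(i)-f(S_i)$. Since $\beta^{b_i}f(S_i)\le\hat f(w)$, we have $\mathbb Ef(S_i)\le\eta\,\mathrm{OPT}/(nm_i)$. The set $S_i$ is independent of $e_i$, and $\mathbb Ee_i\le m_i$. Thus
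$$\sum_i f(i)\,\mathbb Ee_i\le\sum_i\mathbb E[e_ix_i^\circ]+\eta\,\mathrm{OPT}.$$

Combining this with (9) and the subadditivity of $\hat f$,
$$(1-\eta)\mathrm{OPT}\le\beta\,\mathbb E\hat f(W)+\eta\hat f(m)+\sum_if(i)\,\mathbb Ee_i\le\beta G+2\eta\,\mathrm{OPT}.$$
So $G\ge(1-4\eta)\mathrm{OPT}$, and Lemma 3 gives revenue at least $(1-2\eta)G\ge(1-\varepsilon)\mathrm{OPT}$. The claim about deviations that ignore the deadline follows from Lemma 1. ∎

**Corollary 1 (The round–revenue tradeoff).** *In the worst case over markets with $n$ agents:*

*(i) For $1\le r\le H$, the best credible $r$-round clinching protocol earns a $\Theta\bigl(\frac rH\ln\frac{eH}r\bigr)$ fraction of $\mathrm{OPT}$.*

*(ii) For fixed $\delta>0$ and $1\le r\le H^{1-\delta}$, the same holds for credible OSP protocols, with constants depending on $\delta$.*

*(iii) Earning any fixed fraction in $(0,1)$ takes $\Theta(\log n)$ rounds with credible clinching protocols. With credible OSP protocols it takes between $\Omega(\log n/\log\log n)$ and $O(\log n)$ rounds.*

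*Proof.* Combine Theorems 1 and 3, recalling that clinching protocols are OSP. For (ii), note that $\ln(eH/r)\ge\delta\ln(eH)$ in the stated range. ∎

## 4 Discussion

### 4.1 Related Work

**Credibility.** The impossibility results of Akbarpour and Li [1] and Lovén et al. [18] concern exact optimality. The supplement to [1] treats matroid constraints. Bounded-round credible auctions have been built from cryptographic commitments for one item [4, 8, 11] and for matroids [12]. Komo et al. [16] shorten the ascending auction for some priors under the different requirement of weak shill-proofness.

The deviation in Theorem 2 raises one existing agent's report, as in [18]. Simulating an agent whose type is known, and replacing the rest of its conversation, appears in Nakamura and Okamoto [20], building on [1]. We add the chain and the stability estimate, which turn a deadline into a revenue loss.

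**Clinching and clock auctions.** Clinching is due to Ausubel [2] and was extended to polymatroids in [3, 14]. Deferred acceptance with several levels of service is due to [13]. Dütting and Kleinberg [5] obtain a constant fraction on polymatroids by treating agents one after another. Feldman et al. [9] propose classifying clock auctions by the number of prices offered to each bidder.

A recent lower bound for clock auctions [21] uses per-bidder credits to trade information against the risk of losing a bidder. Step 4 of Theorem 1 is similar in spirit, but in our markets unrestricted clinching is optimal and the loss comes entirely from the deadline. The random block boundaries in Theorem 3 are the shifting technique of [15].

### 4.2 Practical Implications

The rules in Definition 4 do not mention $f$. An operator that privately knows its capacity can announce that it will run the best clinching protocol for that capacity. Pretending to have another capacity yields just another clinching protocol, so it cannot raise expected revenue. Agents need only check their own prices and holdings, and no authenticated rank values are required.

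### 4.3 Limitations

Our positive results give credibility in expectation, which is weaker than the realisation-wise notion of [18]. Exact credibility requires that the deadline bind the operator. Without that, Theorem 3(ii) bounds the gain by $\varepsilon\,\mathrm{OPT}$. The credible protocol is selected by a maximisation in Lemma 1, and we do not claim that it can be computed efficiently. The lower bounds do not cover randomised reply rules. Correlated values and collusion are outside the model.

### 4.4 Future Directions

For a fixed revenue fraction, the round complexity of general OSP protocols is determined only up to a factor of $\log\log n$. The dependence on $\varepsilon$ is not determined. It is also open whether credible DSIC protocols that are not OSP can avoid the dependence on $n$. Theorem 2 shows that they need $\Omega(1/\varepsilon)$ rounds to guarantee $1-\varepsilon$ on all markets.

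## 5 Conclusion

For independent, finitely supported values on a polymatroid, logarithmically many private rounds let an untrusted operator approach the optimal revenue. Clinching auctions need that many, and we determine up to constants what they earn with fewer. Among all deterministic DSIC protocols, no fixed number of rounds removes the trilemma on every market.
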